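# The price of noise in unilateral incentive alignment

Claude

*Autonomous unpublished manuscript*

**An agent that enforces equal payoffs gives its opponent a reason to work for both of them. We determine how closely equality can be enforced when the opponent's actions are observed with noise. We consider finite, exchangeable stochastic games with an observed environment, a single recurrent class, and signals that identify the opponent's action statistically but never rule an action out. Unless a memory-zero strategy already equalizes long-run payoffs, the smallest payoff gap that any strategy can guarantee is $(\kappa+o(1))\sqrt{1-\lambda}$ as the discount factor $\lambda$ tends to one. We characterize the constant $\kappa>0$ in every such game and compute it for the classical and two-state prisoner's dilemmas. The bound is attained by strategies whose best responses are asymptotically socially optimal. With $m$ memory states, the smallest gap has order $\sqrt{1-\lambda}+1/m$. Memory-one strategies therefore stay a fixed distance from fairness in these games, however long the interaction lasts.**

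fairness | imperfect monitoring | memory | stochastic game | zero-determinant strategy

## Significance

Reciprocity requires an agent to know what it is owed. When actions are misread or carried out incorrectly, an opponent can hide a small, persistent advantage among the errors. For a broad class of long interactions between interchangeable agents, we calculate how much inequality these errors make unavoidable, and how much memory is needed to reach that order of accuracy. The fairest strategies can still lead a self-interested opponent to an efficient outcome.

---

Press and Dyson (1) found that one agent in the iterated prisoner's dilemma can impose a linear relationship on both agents' payoffs. McAvoy et al. (2) extended such "autocratic" strategies to partially observable stochastic games. They gave a sufficient condition for enforcement and trained memory-one "enforcers" to satisfy it approximately. Their main application is to exchangeable games, where enforcing equal payoffs aligns the agents' interests. Although their theorem allows noisy observations, their examples have none. This leaves open how much of that control survives noise.

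Without noise, tit-for-tat keeps the payoff gap in the prisoner's dilemma of order $1-\lambda$. Dimou and McAvoy (3) characterized exact enforcement in perfectly monitored repeated games and showed that long memory adds nothing to a simple class of strategies. They also showed that, in symmetric games, exact equality under discounting requires an unconditional solution. Nakamura and Ueda (4) determined when fair zero-determinant strategies exist in a periodic game. Ueda (5) characterized pure autocratic strategies under deterministic transitions, using feedback rules that generalize cumulative reciprocity (6). Studies of errors (7, 8) have identified which relationships memory-one strategies can enforce in the prisoner's dilemma. These results do not give the least inequality achievable under noise by arbitrary strategies.

Here, we find that quantity to leading order, using ideas from several fields. Our lower bound uses an opponent with a hidden type, following Aumann and Maschler (9). Square-root error terms involving the normal distribution were found in particular games with incomplete information and observed actions by Mertens and Zamir (10), and explained through duality by De Meyer (11); see also ref. 12. Square-root rates also arise for equilibrium payoffs under imperfect monitoring (13). Our strategy keeps an interest-bearing account, as in dynamic contracting (14), and our memory bound adapts an argument of Leighton and Rivest (15).

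## Model and Goals

Agents $X$ and $Y$ share a finite action set $A$, and the environment has a finite state space $S$. In state $s$, actions $x$ and $y$ yield expected rewards $r_X(s,x,y)$ and $r_Y(s,x,y)$. They also generate a signal $z$, from a finite set, with probability $P(z\mid s,x,y)$. The signal includes the next state, whose distribution we denote by $T(\cdot\mid s,x,y)$.

Agent $X$ knows the game and observes the states, its own actions, and the signals. Agent $Y$ observes the entire past. The initial distribution is arbitrary, and payoffs are $V_i=(1-\lambda)\,\mathbb E\sum_{t\ge0}\lambda^t r_i(s_t,x_t,y_t)$. We assume throughout:

- **(A1) Exchangeability.** There is an involution $s\mapsto\bar s$ with $r_X(s,x,y)=r_Y(\bar s,y,x)$ and $T(s'\mid s,x,y)=T(\bar s'\mid\bar s,y,x)$.
- **(A2) Recurrence.** Every pair of maps $S\to A$ induces a Markov chain with a single recurrent class, which may be periodic.
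- **(A3) Noise.** For each $(s,x)$, the distributions $P(\cdot\mid s,x,y)$, $y\in A$, have the same support and are linearly independent.

***Example (implementation errors):*** Take a game satisfying (A1) in which every state can be reached from every other. Pass the two intended actions independently through the same positive, invertible stochastic matrix. The executed actions determine rewards and transitions, and the signal consists of the executed actions and the next state. Then (A1)–(A3) hold, even though both agents see every executed action and realized reward.

The *gap* of a strategy $\pi_X$ is $\sup_{\pi_Y}|V_X-V_Y|$. It measures how far the strategy's feasible region extends from the line $V_X=V_Y$. The smallest gap is

$$\mathcal E(\lambda)=\inf_{\pi_X}\sup_{\pi_Y}|V_X-V_Y|.\qquad[1]$$

We call a game *trivial* if some fixed memory-zero strategy $S\to\Delta(A)$ has gap $O(1-\lambda)$. Rock-paper-scissors is an example. For the remaining games, we ask:

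**Question 1.** *How small can the gap be, and must efficiency be sacrificed to minimize it?*

**Question 2.** *How much memory does a small gap require?*

## Results

**The Variance That an Enforcer Cannot Avoid.** Let $\Phi=r_X-r_Y$. For functions $g(x,z)$ and $k(s')$, write $Pg(s,x,y)$ and $Tk(s,x,y)$ for their conditional expectations. We extend functions of $(x,y)$ bilinearly to vectors in $\mathbb R^A$. The existence and uniqueness claims below, and both theorems, are proved in *SI Appendix*.

Exchangeability implies that neither agent can secure a lasting lead or a lasting deficit. Precisely, there are functions $h_\pm$ on $S$, unique subject to $\min h_\pm=0$, such that each matrix game

$$\Phi_\pm(s,x,y)=\pm\Phi(s,x,y)+Th_\pm(s,x,y)-h_\pm(s)\qquad[2]$$

has value zero, with $X$ maximizing. Let $\Pi_\pm(s)$ and $Q_\pm(s)$ be the optimal mixed actions of $X$ and $Y$. Thus $\Phi_\pm(s,p,y)\ge0\ge\Phi_\pm(s,x,q)$ whenever $p\in\Pi_\pm(s)$ and $q\in Q_\pm(s)$.

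Agent $X$ must estimate $\Phi_\pm$ by a score $g(x,z)$. For $\ell\in(0,1]$, call $(p,g)$ *$\ell$-feasible* at $s$ if $p\in\Pi_\pm(s)$ and

$$\Phi_\pm(s,p,y)\le Pg(s,p,y)\le\Phi_\pm(s,p,y)/\ell\quad\text{for all }y.\qquad[3]$$

For each sign, there is a unique number $\sigma_\pm^2(\ell)$ and a unique function $k_\ell$ with $\min k_\ell=0$ such that

$$\sigma_\pm^2(\ell)+k_\ell(s)=\inf_{(p,g)\ \ell\text{-feasible}}\ \max_{q\in Q_\pm(s)}\big(P(g^2)+Tk_\ell\big)(s,p,q).\qquad[4]$$

This number is the least long-run variance of the score when $Y$ prevents $X$ from correcting an imbalance.

**A Square-Root Law for Fairness.** In a nontrivial game, there is a unique $v\in C[0,1]\cap C^1(0,1)$, positive in the interior and zero at both endpoints, with

$$-2v(\theta)v''(\theta)=\begin{cases}(1-\theta)^{-2}\,\sigma_+^2\!\left(\frac{\theta}{1-\theta}\right),&0<\theta<\frac12,\\[4pt]\theta^{-2}\,\sigma_-^2\!\left(\frac{1-\theta}{\theta}\right),&\frac12<\theta<1.\end{cases}\qquad[5]$$

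Let $\kappa=\max v>0$. Let $2V^*$ be the largest long-run average of $r_X+r_Y$ that the agents can achieve together.

***Theorem 1* (the price of noise).** *In every nontrivial game satisfying (A1)–(A3),*

$$\lim_{\lambda\to1}\frac{\mathcal E(\lambda)}{\sqrt{1-\lambda}}=\kappa.\qquad[6]$$

*Moreover, there are strategies $\pi_X^\lambda$ with gap $(\kappa+o(1))\sqrt{1-\lambda}$ against which every best response of $Y$ gives $(V_X,V_Y)\to(V^*,V^*)$.*

In particular, when $\lambda$ is near one, no strategy satisfies the condition of ref. 2 for enforcing equal payoffs in these games. The lower bound also covers enforcers that keep learning during play, since a learning rule is itself a strategy. With implementation errors, Theorem 1 remains true if both agents' intentions are private.

> **Box 1. Intuition behind the square root.**
>
> An interaction lasts about $n=1/(1-\lambda)$ rounds. Changes of order $1/\sqrt n$ in $Y$'s mixed action cannot be reliably detected in that time. Agent $X$ must therefore sometimes reward or punish by mistake. Because the game is exchangeable, $Y$ can then block the correction.
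>
> The hardest opponent secretly chooses whether to push $V_X-V_Y$ up or down. In Eq. **5**, $\theta$ is $X$'s belief that the direction is up. The equation balances what the opponent gains from a deviation against what the deviation reveals.
>
> The enforcer responds by keeping a ledger of estimated imbalances, with interest. Near balance, it is free to play for the common good. Farther away, it uses the actions and scores of Eq. **4**.

**The Role of Memory.** An *$m$-state strategy* has a memory variable with $m$ values. It draws its action from a distribution determined by the memory and the state. It then updates the memory, possibly at random, using these and its action and signal. The rules may depend on $\lambda$ but not on time. Let $\mathcal E_m(\lambda)$ be the infimum of the gap over such strategies, and let $\mathcal E_\infty=\mathcal E$.

***Theorem 2* (memory and fairness).** *For every nontrivial game satisfying (A1)–(A3), there are $c_1,c_2>0$ and $\lambda_0<1$ such that*

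$$c_1\left(\sqrt{1-\lambda}+\frac1m\right)\le\mathcal E_m(\lambda)\le c_2\left(\sqrt{1-\lambda}+\frac1m\right)\qquad[7]$$

*for all $\lambda\in[\lambda_0,1)$ and $1\le m\le\infty$. The lower bound holds even if $Y$ observes only the current state and the round number.*

Thus, $\frac12\log_2\frac1{1-\lambda}+O(1)$ bits are necessary and sufficient for a gap of optimal order. A memory-one strategy has a bounded number of states, so its gap does not vanish, however it was trained.

**Examples.** Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function. The function $I=\varphi\circ\mathcal N^{-1}$ satisfies $II''=-1$. Let $\omega\approx0.612$ solve $\varphi(\omega)=2\omega(1-\mathcal N(\omega))$, and put $\alpha=1-\mathcal N(\omega)$. The same number occurs in the optimal grouping of normal data (16).

Suppose that $\sigma_+$ and $\sigma_-$ equal the same constant $\sigma$. Then Eq. **5** is solved on $[0,\frac12]$ by

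$$v(\theta)=\frac{\sigma(1-\theta)}{\sqrt2\,\alpha}\,I\!\left(\frac{\alpha\theta}{1-\theta}\right).$$

The definition of $\omega$ gives $v'(\frac12)=0$, so reflection completes the solution. Hence $\kappa=\omega\sigma/\sqrt2$.

***Classical prisoner's dilemma.*** Let each action be flipped with probability $\nu\in(0,\frac12)$, and let $\Gamma=a_{DC}-a_{CD}$ be a defector's advantage over a cooperator. Then

$$\Phi(x,y)=\Gamma(1-2\nu)\big(\mathbf 1\{y=C\}-\mathbf 1\{x=C\}\big).$$

The game is nontrivial, since $Y$ can shift $V_X-V_Y$ by a constant against any memory-zero strategy.

We have $\Pi_+=Q_+=\{D\}$. Eq. **3** forces $Pg(D,D)=0$ and $Pg(D,C)\ge\Gamma(1-2\nu)$. The $\chi^2$-divergence between the two signal distributions is $(1-2\nu)^2/(\nu(1-\nu))$, so Cauchy–Schwarz gives $P(g^2)(D,D)\ge\Gamma^2\nu(1-\nu)$. Equality holds for the feasible score $g=\Gamma(\mathbf 1\{Y\text{ executes }C\}-\nu)$. The other sign is identical, with $C$ and $D$ interchanged. Therefore,

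$$\mathcal E(\lambda)\sim\omega\,(a_{DC}-a_{CD})\sqrt{\tfrac12\,\nu(1-\nu)(1-\lambda)}.\qquad[8]$$

By comparison, tit-for-tat trails an unconditional defector by $\Gamma\nu(1-2\nu)$ in the limit $\lambda\to1$.

***Two-state prisoner's dilemma.*** Add the same errors to the alternating coin game in Eq. 4 of ref. 2, with benefit $b$ and harm $c$. This game is nontrivial for the same reason. With $\Gamma=b+c/2$,

$$\Phi_+(s_1,x,y)=\Gamma(1-2\nu)\mathbf 1\{y=C\},\qquad\Phi_+(s_2,x,y)=-\Gamma(1-2\nu)\mathbf 1\{x=C\}.$$

The least variance is $\Gamma^2\nu(1-\nu)$ in state $s_1$ and zero in state $s_2$, and likewise for the other sign. Averaging over the two states gives

$$\mathcal E(\lambda)\sim\frac\omega2\left(b+\frac c2\right)\sqrt{\nu(1-\nu)(1-\lambda)}.\qquad[9]$$

## Discussion

Noise changes both the accuracy and the complexity of unilateral fairness. In the prisoner's dilemma, an arbitrarily small fixed error rate raises the smallest gap from $O(1-\lambda)$ to order $\sqrt{1-\lambda}$. It also makes the required memory grow with the horizon. The aim of ref. 2 nevertheless survives: in the limit, one agent can minimize inequality and make the social optimum its opponent's best choice.

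Theorem 2 has a practical consequence for learning. Better optimization within a fixed finite-memory class cannot remove the gap. A single counter of sufficient range achieves the optimal order, which suggests giving enforcers an accumulating input.

Our results concern expected payoffs, with the game and the noise fixed as $\lambda\to1$. The constructions use knowledge of the game, and the efficiency statement concerns best responses, which a particular learner may fail to find. We do not treat hidden environmental states, multiple recurrent classes, or signals that violate (A3).

## SI Appendix

Put $\delta=\sqrt{1-\lambda}$ and $V_\Phi=V_X-V_Y$. The letters $C,c$ denote positive constants depending only on the game. Terms $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. They may depend on the auxiliary parameters $\epsilon,\eta$, but are uniform over histories and strategies. Norms are maximum norms, and $|d|$ is the total mass of a nonnegative vector $d$.

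Replacing $\Phi$ by $-\Phi$ interchanges the two signs. We treat the sign $+$, write $h,\sigma,\Pi,Q$ without subscripts, and call the other case the *mirror* case. We often suppress the current state.

By (A3), there is a linear map $f\mapsto\hat f$, from functions of $(s,x,y)$ to functions of $(s,x,z)$, with $P\hat f=f$. Sums over $z$ run over the common support, where all probabilities are at least $c$.

### S1. Preliminaries

Let $\mathcal M$ be the compact set of stochastic matrices whose row $s$ is a convex combination of the vectors $T(\cdot\mid s,x,y)$. Call $F:\mathbb R^S\to\mathbb R^S$ *admissible* if, for all $k,k'$, there is $M\in\mathcal M$ with $Fk-Fk'=M(k-k')$. Each operator below is admissible, because $(Fk-Fk')(s)$ lies between the minimum and maximum of $T(k-k')(s,\cdot,\cdot)$.

**Lemma 1.** *For admissible $F$, the equation $Fk=\rho+k$ has a unique solution with $\rho\in\mathbb R$ and $\min k=0$. It satisfies $|\rho|+\|k\|\le C\|F0\|$. If $(\rho',k')$ corresponds to $F'$, then*

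$$|\rho-\rho'|+\|k-k'\|\le C\|Fk'-F'k'\|,$$

*and $F\le F'$ implies $\rho\le\rho'$.*

*Proof.* Every $M\in\mathcal M$ has one recurrent class, since two disjoint closed sets would also be closed under some pure selection of actions. Thus $Mf=f$ only for constant $f$, and compactness gives $\max f-\min f\le C\|f-Mf\|$.

The contraction $k\mapsto F(\lambda k)$ has a fixed point $k^\lambda=F0+\lambda Mk^\lambda$. It satisfies $(1-\lambda)\|k^\lambda\|\le\|F0\|$, and hence $\|k^\lambda-Mk^\lambda\|\le2\|F0\|$. A limit point of $\big((1-\lambda)\min k^\lambda,\ k^\lambda-\min k^\lambda\big)$ as $\lambda\to1$ is a solution with the stated bound.

For $f=k-k'$, we have $f-Mf+\rho-\rho'=Fk'-F'k'$. Averaging against the stationary distribution of $M$ proves the claims about $\rho-\rho'$. The oscillation bound then controls $f$, and uniqueness follows. ∎

Apply Lemma 1 to $Fk(s)=\max_p\min_q(\Phi+Tk)(s,p,q)$, with solution $(\rho,h)$. By (A1) and the minimax theorem, $s\mapsto-h(\bar s)$ solves the same equation with $-\rho$. Hence $\rho=0$, which justifies Eq. **2**. Telescoping gives

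$$\delta^2\,\mathbb E\sum_t\lambda^t\Phi_+(s_t,x_t,y_t)=V_\Phi+O(\delta^2).\qquad[\mathrm S1]$$

Lemma 1 also justifies Eq. **4**. From now on, the game is nontrivial. In particular, $|A|\ge2$.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $q:S\to\Delta(A)$, and let $\mu\ge0$ on $S\times A$ have mass in $[\frac12,1]$. Write $\mu_s=\mu(s,\cdot)$. If*

$$\Big|\,|\mu_{s'}|-\sum_sT(s'\mid s,\mu_s,q_s)\Big|\le c_0\quad\text{for all }s',$$

*then $|\Phi_+(s,\mu_s,y)|\ge c_0$ for some $s,y$.*

*Proof.* Otherwise, compactness yields an exactly invariant $\mu$ with $\Phi_+(s,\mu_s,y)=0$ for all $s,y$. Let $X$ play $\mu_s/|\mu_s|$ on $S_0=\{s:\mu_s\ne0\}$, and a fixed action elsewhere. By the common support in (A3), $S_0$ is closed whatever $Y$ does. By (A2) and the common support, it is reached in bounded expected time whatever $Y$ does. Eq. **S1** then shows that the game is trivial. ∎

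**Lemma 3.** *The functions $\sigma^2(\ell)$ and $k_\ell$ are bounded and continuous on $(0,1]$. Moreover, $\sigma^2$ is nondecreasing and bounded away from zero.*

*Proof.* Let $F_\ell$ be the operator in Eq. **4**. Any $(p,\hat\Phi_+)$ with $p\in\Pi(s)$ is feasible, so $0\le F_\ell0\le C$. The feasible sets shrink as $\ell$ increases. Lemma 1 gives boundedness and monotonicity.

If $(p,g)$ is $\ell$-feasible and $\ell'>\ell$, put

$$f(y)=\max\{Pg(p,y)-\Phi_+(p,y)/\ell',\,0\}\le C(1/\ell-1/\ell').$$

Then $(p,g-\hat f)$ is $\ell'$-feasible. Nearly optimal scores have bounded second moments, so $F_\ell k$ is continuous in $\ell$, uniformly for bounded $k$. Lemma 1 gives continuity.

Finally, take $\epsilon$-optimal pairs $(p_s,g_s)$ in Eq. **4**, any $q_s\in Q(s)$, and the stationary distribution $\pi$ of $(p,q)$. Then $\sum_s\pi_sP(g_s^2)(s,p_s,q_s)\le\sigma^2(\ell)+\epsilon$. Also,

$$0\le\Phi_+(s,p_s,y)\le Pg_s(s,p_s,y)\le C\sqrt{P(g_s^2)(s,p_s,q_s)}.$$

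Lemma 2, with $\mu_s=\pi_sp_s$, gives $c_0\le C\sqrt{\sigma^2(\ell)+\epsilon}$. ∎

**Lemma 4.** *Fix $s$, $\ell\in(0,1)$, and $\epsilon>0$.*

*(a) There are an $\ell$-feasible $(p,g)$ and $e\in\mathbb R_{\ge0}^A$ such that, for all $y$,*

$$\big(P(g^2)+Tk_\ell\big)(p,y)-k_\ell(s)-\Phi_+(e,y)\le\sigma^2(\ell)+\epsilon.$$

*(b) There are $q\in Q(s)$ and $d^\pm\in\mathbb R_{\ge0}^A$ such that, for all $x$,*

$$2\Phi_+(x,d^+-d^-/\ell)-\chi(x)+Tk_\ell(x,q)-k_\ell(s)\ge\sigma^2(\ell)-\epsilon,$$

*where $\chi(x)=\sum_zP(z\mid x,d^+-d^-)^2/P(z\mid x,q)$.*

*Proof.* For (a), take an $\epsilon$-optimal pair in Eq. **4**. The maximum over $Q(s)$ is a linear program. Let $e$ be an optimal dual vector for its constraints $\Phi_+(x,q)\le0$.

For (b), consider

$$\mathcal L=\big(P(g^2)+Tk_\ell\big)(p,q)+2(\Phi_+-Pg)(p,d^+)+2(Pg-\Phi_+/\ell)(p,d^-).$$

Since $\ell<1$, Eq. **3** itself implies $p\in\Pi(s)$. Hence, for every $(p,g)$, the supremum of $\mathcal L$ over $(q,d^+,d^-)$ is at least $J=\sigma^2(\ell)+k_\ell(s)$.

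Use the variables $p$ and $G(x,z)=p(x)g(x,z)$. The quadratic terms become positive multiples of $G(x,z)^2/p(x)$, with $0/0=0$ and value $+\infty$ if only the denominator vanishes. Thus $\mathcal L$ is convex, with compact sublevel sets. The sets $\{\mathcal L\le J-\epsilon\}$, indexed by $(q,d^+,d^-)$, have empty intersection, so finitely many of them do.

By the separation theorem, a convex combination of the corresponding functions is everywhere at least $J-\epsilon$. Since $\mathcal L$ is affine in $(q,d^+,d^-)$, this combination comes from a single triple. Evaluate it at the pure action $x$ and $g=P(z\mid x,d^+-d^-)/P(z\mid x,q)$. ∎

**Lemma 5.** *Eq. **5** has a unique solution in the stated class, and $cI\le v\le CI$.*

*Proof.* Its right-hand side $\Sigma$ satisfies $2c^2\le\Sigma\le C$ by Lemma 3. Map $f\in C[0,1]$ to the solution of $-v''=\Sigma/(2\max\{f,cI\})$ with zero boundary values. Since $-I''=1/I$, the image lies in the compact convex set of concave functions between $0$ and a fixed multiple of $I$. The map is continuous by dominated convergence, so Schauder's theorem gives a fixed point $v$.

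On a maximal interval where $v<cI$, the function $v-cI$ would be concave and zero at both ends, which is impossible. Thus $v$ solves Eq. **5**. Similarly, the difference of two solutions would be convex on a maximal interval where it is positive. This proves uniqueness. ∎

### S2. The lower bound in Theorem 1

Let $\theta_0$ maximize $v$. Agent $Y$ privately draws a type $\xi\in\{+1,-1\}$, with $\Pr(\xi=+1)=\theta_0$. Let $\theta_t$ be the posterior probability of type $+1$ given $X$'s history. When the types play $q^+$ and $q^-$, Bayes' rule gives

$$\theta'-\theta=\theta(1-\theta)\frac{P(z\mid x,q^+-q^-)}{P(z\mid x,\theta q^++(1-\theta)q^-)}.\qquad[\mathrm S2]$$

Agent $Y$ can compute this martingale. The gap of any strategy of $X$ is at least $\mathbb E[\xi V_\Phi^\xi]$, where $V_\Phi^\xi$ is the payoff difference against type $\xi$.

For $\theta\le\frac12$, put $\ell=\theta/(1-\theta)$ and

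$$\Psi(\theta,s)=v(\theta)+\delta(2\theta-1)h(s)+\delta^2K(\theta,s),\qquad K(\theta,s)=\frac{v(\theta)k_\ell(s)}{\sigma^2(\ell)}.$$

For $\theta>\frac12$, use the mirror definitions and strategies, with $\theta$ replaced by $1-\theta$ and the types interchanged. Conditional on $X$'s history and current action $x$, let

$$\mathcal D=\delta\,\mathbb E[\xi\Phi]+\lambda\,\mathbb E\Psi(\theta',s')-\Psi(\theta,s).$$

Then $\mathbb E[\xi V_\Phi^\xi]/\delta=\kappa+O(\delta)+\sum_t\lambda^t\mathbb E\mathcal D_t$.

All choices below have $|\theta'-\theta|=O(\delta)$. Also, $\mathbb E[(2\theta'-1)h(s')]=\mathbb E[\xi h(s')]$. Consequently, when $\theta$ and all possible $\theta'$ are at most $\frac12$,

$$\begin{aligned}\mathcal D={}&\delta\big[\theta\Phi_+(x,q^+)-(1-\theta)\Phi_+(x,q^-)\big]+\mathbb Ev(\theta')-v(\theta)\\&+\delta^2\big[\mathbb EK(\theta',s')-K(\theta,s)-v(\theta)\big]+o(\delta^2).\end{aligned}\qquad[\mathrm S3]$$

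Fix $\eta\in(0,\frac18)$. We specify $Y$'s play in three regions.

*Region 1: $\theta<\eta$.* Both types play the same $q\in Q(s)$. Then $\theta'=\theta$, and the first bracket in Eq. **S3** is nonnegative. Since $|K|\le Cv$, we get $\mathcal D\ge-CI(\eta)\delta^2-o(\delta^2)$.

*Region 2: $\eta\le\theta\le\frac12-\eta$.* By Lemma 3 and compactness, finitely many triples $(q,d^+,d^-)$ suffice to satisfy Lemma 4(b), with $\epsilon=\eta$, throughout this region. The types play

$$q^\pm=(1-\delta\beta|d^\pm|)\,q+\delta\beta d^\pm,\qquad\beta=\frac{2v(\theta)}{\theta\sigma^2(\ell)}.$$

We have $\Phi_+(x,q)\le0$ and $1-2\theta\ge2\eta$. For small $\delta$, the first bracket in Eq. **S3** is therefore at least $\delta\beta\theta\,\Phi_+(x,d^+-d^-/\ell)$. Eq. **S2** gives

$$\mathbb E(\theta'-\theta)^2=\delta^2\beta^2\theta^2(1-\theta)^2\big[\chi(x)-(|d^+|-|d^-|)^2\big]+O(\delta^3).$$

Taylor expansion, with $v''=-\sigma^2/(2(1-\theta)^2v)$, now yields

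$$\mathcal D\ge\frac{\delta^2v}{\sigma^2}\Big[2\Phi_+(x,d^+-d^-/\ell)-\chi(x)+Tk_\ell(x,q)-k_\ell(s)-\sigma^2\Big]-o(\delta^2).$$

By Lemma 4(b), this is at least $-C\eta\delta^2-o(\delta^2)$.

*Region 3: $\frac12-\eta<\theta\le\frac12$.* Fix distinct pure actions $y^\pm$ and $q\in Q(s)$. The types play $q^\pm=(1-\delta)q+\delta y^\pm$. By (A3), $|\theta'-\theta|\le C\delta$ and $\mathbb E(\theta'-\theta)^2\ge c\delta^2$.

The first bracket in Eq. **S3** is at least $-C\delta$. The function $K$ is bounded, and $v'$ is Lipschitz on $[\frac14,\frac34]$. If $\theta'$ crosses $\frac12$, then $|2\theta'-1|\le C\delta$, so switching between $h_+$ and $h_-$ changes $\Psi$ by at most $C\delta^2$. Hence $\mathcal D\ge-C\delta^2$.

To count visits to this region and its mirror, define $H$ by $H(\frac12)=H'(\frac12)=0$ and $H''=\mathbf 1\{|\theta-\frac12|\le2\eta\}$. Then $0\le H\le\eta$ on $[0,1]$. For small $\delta$, the submartingale $H(\theta_t)$ gains at least $c\delta^2/2$ in expectation on each visit. The expected number of visits is thus at most $C\eta/\delta^2$.

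Summing over the regions gives $\mathcal E(\lambda)/\delta\ge\kappa-C(\eta+I(\eta))-o(1)$. Let $\delta\to0$ and then $\eta\to0$. ∎

### S3. The upper bound in Theorem 1

**Two bounding functions.** The tangent to $v$ at $\theta$ takes the nonnegative values

$$U_0=v+(1-\theta)v',\qquad W_0=v-\theta v'$$

at $1$ and $0$, respectively. Parametrize these pairs by $u=U_0-U_0|_{\theta=1/2}$ for $\theta\le\frac12$, and by $u=W_0|_{\theta=1/2}-W_0$ for $\theta\ge\frac12$. Since $v\ge cI$, the slopes of $v$ at the endpoints are infinite, so $u$ ranges over $\mathbb R$. At the point $u_*$ corresponding to $\theta_0$, both functions equal $\kappa$.

For $u>0$, differentiation and Eq. **5** give

$$U_0'=1,\qquad-W_0'=\ell_0:=\frac\theta{1-\theta},\qquad\tfrac12\sigma^2(\ell_0)W_0''=W_0+\ell_0U_0=\frac v{1-\theta}.$$

In particular, $W_0''$ is bounded, $\int_0^\infty W_0''=1$, and $W_0+\ell_0U_0\to0$ as $u\to\infty$.

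Multiply $W_0''$ by continuous cutoffs, compactly supported in $(0,\infty)$ and increasing to one there. Rescale the product to have integral one, and call it $W''$. For all real $u$, set $\ell(u)=\int_u^\infty W''$ and $W(u)=\int_u^\infty\ell$. Define $U$ by the mirror construction, which reverses the sign of $u$.

As the cutoffs increase, the rescaling factors tend to one. On $[0,\infty)$, we then have $\ell\to\ell_0$ uniformly and eventually $\ell\le2\ell_0$. It follows that $W\to W_0$ and $U\to U_0$ uniformly, and that $\ell U\to\ell_0U_0$ uniformly on $[0,\infty)$. By Lemma 3, $\sigma^2$ extends continuously to $[0,1]$.

Given $\epsilon>0$, we can therefore fix nonnegative convex $C^2$ functions $U,W$ and a number $\eta>0$ such that

$$U(u_*),\,W(u_*)\le\kappa+\epsilon,\qquad\tfrac12\sigma^2(\ell)W''\le W+\ell U+\epsilon\ \text{ on }[0,\infty).\qquad[\mathrm S4]$$

In addition, $W''\le C$, $W'=-1$ on $(-\infty,2\eta]$, and $W$ vanishes for large $u$. The mirror statements also hold. In particular, $U'=1$ on $[-2\eta,\infty)$.

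***Algorithm 1 (ledger strategy).*** Start the ledger at $u_*$. When $u\ge0$, put $w=u-\delta h(s)$ and $\ell=\ell(w)$. Choose an action and a score $\zeta(x,z)$ as follows.

1. If $u\le\eta$, play any action and use $\zeta=\hat\Phi_+$.
2. If $u>\eta$ and $W''(w)<\epsilon$, play from $\Pi(s)$ and use $\zeta=\hat\Phi_+$.
3. If $W''(w)\ge\epsilon$, take an $\ell$-feasible $(p,g)$ and a vector $e$ satisfying Lemma 4(a) with error $2\epsilon$. With $\beta=W''(w)/(2(1-\ell))$, play $(1-\delta\beta|e|)p+\delta\beta e$. Let $\zeta(x,z)$ be the average of $g(x,z)$ and $\hat\Phi_+(x,z)$ with weights proportional to $(1-\delta\beta|e|)p(x)$ and $\delta\beta e(x)$.

Then define the new ledger value $u'$ by

$$\lambda\,(U(0)+u')=U(u)-\delta\big[\zeta+h(s)-h(s')\big].\qquad[\mathrm S5]$$

When $u<0$, use the mirror rules.

In case 3, $\ell$ lies in a compact subinterval of $(0,1)$. We obtain $(p,g,e)$ by rounding $\ell$ upward to a fine finite grid and applying Lemma 4(a) there. Feasibility is preserved, and Lemma 3 bounds the additional error by $\epsilon$. Thus all scores and coefficients are bounded independently of $\delta$, and the strategy is well defined for small $\delta$.

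**Verification.** Define

$$\widetilde W(u,s)=W(w)-\delta h(s)+\tfrac12\delta^2W''(w)k_{\ell(w)}(s),\qquad w=u-\delta h(s),$$

and define $\widetilde U$ by mirroring. The product $W''k_\ell$, taken to be zero where $\ell=0$, is uniformly continuous by Lemma 3. Note that $\widetilde W=W$ for $u\le2\eta$ and $\widetilde U=U$ for $u\ge-2\eta$. We claim that, for small $\delta$, every history, and every action $y$,

$$\begin{aligned}\delta\,\mathbb E\Phi+\lambda\,\mathbb E\widetilde U(u',s')-\widetilde U(u,s)&\le C\epsilon\delta^2,\\-\delta\,\mathbb E\Phi+\lambda\,\mathbb E\widetilde W(u',s')-\widetilde W(u,s)&\le C\epsilon\delta^2.\end{aligned}\qquad[\mathrm S6]$$

By mirroring, assume $u\ge0$. Eq. **S5** gives $u'\ge u-O(\delta)$, so $\widetilde U(u',s')=U(0)+u'$. In all three cases $\mathbb E\zeta\ge\mathbb E\Phi_+$. The first expression in Eq. **S6** is therefore nonpositive.

If $u$ exceeds the support of $W$ by at least one, the second expression is $-\delta\,\mathbb E\Phi_++O(\delta^3)$, and $\mathbb E\Phi_+\ge0$. Otherwise $u$ is bounded, and $w'=u'-\delta h(s')$ satisfies

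$$w'=w-\delta\zeta+\delta^2U(w)+O(\delta^3).$$

By Taylor expansion at $w$, the second expression equals

$$-\delta\,\mathbb E[\Phi_+-\ell\zeta]+\delta^2\Big\{\tfrac12W''\,\mathbb E\big[\zeta^2+k_\ell(s')-k_\ell(s)\big]-W-\ell U\Big\}+o(\delta^2).$$

In case 1, $\ell=1$ and $W''=0$, so the first term vanishes and the braces are nonpositive. In case 2, the first term is nonpositive and the braces are at most $C\epsilon$. In case 3, feasibility and convexity of the square give

$$\mathbb E[\Phi_+-\ell\zeta]\ge\tfrac12\delta W''\,\Phi_+(e,y),\qquad\mathbb E\zeta^2\le P(g^2)(p,y)+O(\delta).$$

Lemma 4(a) then bounds the expression by $\delta^2\{\frac12W''(\sigma^2+2\epsilon)-W-\ell U\}+o(\delta^2)$. Eq. **S4** completes the proof of Eq. **S6**.

Multiply Eq. **S6** by $\lambda^t$ and sum. Since $\widetilde U$ and $\widetilde W$ are bounded below, we obtain $|V_\Phi|/\delta\le\kappa+C\epsilon+o(1)$ against every opponent. Together with section S2, this proves Eq. **6**. ∎

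### S4. Best responses

Apply Lemma 1 to $Fk=\max_{x,y}(r_X+r_Y+Tk)$. This shows that $V_X+V_Y\le2V^*+O(\delta^2)$ for all strategies. It also gives a stationary pair $(x_s^*,y_s^*)$ with average total reward $2V^*$. By (A1), the swapped pair $(y_{\bar s}^*,x_{\bar s}^*)$ has the same average total reward and the opposite average of $\Phi$.

Put $L=\lceil\delta^{-1/2}\rceil$. Agent $X$ uses the freedom in case 1 to alternate between two phases, beginning with repair.

- *Repair.* Whenever case 1 applies, play from $\Pi_\pm(s)$ according to the sign of $u$. The phase ends once $|u|\le\delta L^{2/3}$.
- *Production.* Play $x_s^*$ for $L$ rounds, and then $y_{\bar s}^*$ for $L$ rounds.

During production, $|u|=O(\delta L)<\eta$ whatever $Y$ does. The guarantee of section S3 is therefore unaffected.

Consider the opponent that plays uniformly during repair and plays its part of the two pairs during production. We show that repair takes a vanishing share of the time.

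The ledger does not change sign during repair; suppose it is positive. Then $X$'s mixed actions are within $O(\delta)$ of $\Pi(s)$. Consider a block of $n_0=\lceil1/c_0\rceil$ rounds, continuing the phase fictitiously as in case 2 if it ends early. Conditional on the past, the average distribution $\mu$ of $(s_t,x_t)$ over this block satisfies the hypothesis of Lemma 2. Every $\Phi_+(s,\mu_s,y)$ is at least $-O(\delta)$, so one of them is at least $c_0$. The expected average score is thus at least $c_0/(2|A|)$.

While $u$ is bounded, interest adds only $O(\delta^2)$ per round. Eq. **S5** and Azuma's inequality show that a repair starting from $|u|\le\delta n$, with $L^{2/3}\le n=O(1/\delta)$, ends within $O(n)$ rounds except with probability $e^{-\Omega(n)}$.

During production, each ledger increment is $-\delta$ times the sum of $\Phi$ and a bounded martingale difference, up to $O(\delta^2)$. By Lemma 1 applied to each stationary pair, the sum of $\Phi$ over the phase is a martingale with bounded increments plus $O(1)$, because the two averages cancel. Hence the ledger moves by at most $\delta L^{2/3}$, except with probability $e^{-\Omega(L^{1/3})}$.

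Take a union bound over the first $\delta^{-3}$ cycles; later rounds have discounted weight $o(1)$. With probability $1-o(1)$, the initial repair lasts $O(1/\delta)$ rounds and each subsequent repair lasts $O(L^{2/3})$ rounds. Repair therefore has expected discounted weight $o(1)$.

Each production phase has conditional expected total reward $4LV^*+O(1)$, and its discount weights vary by a factor $1+o(1)$. Thus this opponent achieves $V_X+V_Y=2V^*-o(1)$. Since the gap is $O(\delta)$, it earns $V^*-o(1)$. Every best response earns at least as much. The gap bound and the upper bound on $V_X+V_Y$ then force both payoffs to converge to $V^*$. Letting $\epsilon\to0$ sufficiently slowly as $\lambda\to1$ completes Theorem 1. ∎

*Private intentions.* With implementation errors, the ratio in Eq. **S2** does not depend on $X$'s intention, so $Y$ can still compute $\theta_t$. Also, the conditional law of $x$ given $z$ does not depend on $y$. Replacing each score by its conditional expectation given $z$ preserves its mean and does not increase its second moment. The ledger and phases are then public, and sections S2–S4 apply unchanged.

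### S5. Proof of Theorem 2

**Lower bound.** Fix a strategy of $X$ and mixed actions $q_s\in Q(s)$. Let $n$ be either $\lceil\delta^{-2}\rceil$ or $\infty$. Against $q$, the measure

$$\mu(s,x)=\delta^2\sum_{t<n}\lambda^t\Pr(s_t=s,\ x_t=x)$$

has mass at least $\frac12$ and is invariant up to $2\delta^2$. For small $\delta$, Lemma 2 gives $s_\circ,y_\circ$ with $|\Phi_+(s_\circ,\mu_{s_\circ},y_\circ)|\ge c_0$.

For $\tau\in[0,\frac12]$, consider the opponent that follows $q$, except that in state $s_\circ$ and rounds $t<n$ it switches to $y_\circ$ with probability $\tau$. Define

$$B_\tau=\delta^2\,\mathbb E_\tau\sum_{t<n}\lambda^t\mathbf 1\{s_t=s_\circ\}\Phi_+(s_\circ,x_t,y_\circ),\qquad R_\tau=\delta^2\,\mathbb E_\tau\sum_{t\ge0}\lambda^t|\Phi_+(s_t,x_t,q_{s_t})|.$$

The left side of Eq. **S1** is $\tau B_\tau-R_\tau'$, where $(1-\tau)R_\tau\le R_\tau'\le R_\tau$. Put $E=\sup_\tau|\tau B_\tau-R_\tau'|$, so that the gap is at least $E-O(\delta^2)$. We establish

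$$|B_\tau-B_0|\le c_0/2,\qquad R_\tau^2\le CR_0R_{2\tau}\qquad[\mathrm S7]$$

in two settings, with $c$ sufficiently small.

*Arbitrary strategies, with $n=\lceil\delta^{-2}\rceil$ and $\tau=c\delta$.* The relative entropy between the laws of $X$'s histories under $\tau$ and $0$ is at most $Cn\tau^2$. Pinsker's inequality gives the first bound.

Each one-round signal probability is affine in $\tau$ and bounded below on its support. Therefore $P_\tau^2\le(1+C\tau^2)P_0P_{2\tau}$. The factors contributed by $X$'s strategy do not depend on $\tau$. Thus the probabilities of its finite histories satisfy the same inequality with factor $(1+C\tau^2)^n$, which is bounded. Cauchy–Schwarz gives the second bound.

*Strategies with $m$ states, with $n=\infty$ and $\tau=c/m$.* Memory and environment form a Markov chain on at most $m|S|$ points. Its discounted occupation measure is the stationary distribution of the chain restarted with probability $1-\lambda$. The restarted chain is irreducible on the reachable points, which do not depend on $\tau$.

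Under $0$, $\tau$, and $2\tau$, corresponding transition probabilities differ by factors of at most $1+C\tau$. By the Markov chain tree theorem (15), each stationary probability is a ratio of polynomials in the transition probabilities, with nonnegative coefficients and degree less than $m|S|$. It therefore changes by a factor of at most $(1+C\tau)^{2m|S|}$. This factor is close to one, which gives both bounds.

Now recall that $|B_0|\ge c_0$. If $B_0<0$, Eq. **S7** gives $E\ge\tau c_0/2$. If $B_0>0$, then

$$R_0\le E,\qquad R_\tau\ge\tau c_0/2-E,\qquad R_{2\tau}\le C(\tau+E).$$

Either $E\ge\tau c_0/4$, or Eq. **S7** gives $(\tau c_0/4)^2\le CE\tau$. In every case $E\ge\tau/C$. Combining the two settings and absorbing the term $O(\delta^2)$ proves the lower bound.

**Upper bound.** Agent $X$ keeps a counter $j\in\{-N,\dots,N\}$, initially zero. It plays from $\Pi_+(s)$ if $j\ge0$ and from $\Pi_-(s)$ otherwise. It rounds $j-\hat\Phi$ randomly and without bias to an adjacent integer, and clips the result to $[-N,N]$. Let $b_t\ge0$ be the amount clipped in round $t$. Telescoping gives

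$$|V_\Phi|\le2N\delta^2+\delta^2\sum_t\lambda^t\,\mathbb Eb_t.$$

Consider

$$\Lambda(j,s)=\max\{j-h_+(s),0\}^2+\max\{-j-h_-(s),0\}^2,$$

which is initially zero. Whenever $\pm j-h_\pm(s)>0$, agent $X$ plays from $\Pi_\pm(s)$. Before clipping, that quantity then has bounded increments with mean $-\mathbb E\Phi_\pm\le0$. Thus $\Lambda$ gains at most $C$ per round in expectation.

If $N\ge2\max_\pm\|h_\pm\|$, clipping reduces $\Lambda$ by at least $Nb_t$. It follows that $N\sum_{t<n}\mathbb Eb_t\le Cn$ for every $n$. Summation by parts gives

$$|V_\Phi|\le2N\delta^2+C/N.$$

Take $N=\lfloor(\min\{m,1/\delta\}-1)/2\rfloor$. If $N$ is zero or below the threshold above, then $\delta+1/m$ is bounded below, and it suffices to enlarge $c_2$. ∎

## References

1. W. H. Press, F. J. Dyson, Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. *Proc. Natl. Acad. Sci. U.S.A.* **109**, 10409–10413 (2012).
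2. A. McAvoy *et al.*, Unilateral incentive alignment in two-agent stochastic games. *Proc. Natl. Acad. Sci. U.S.A.* **122**, e2319927121 (2025).
3. N. Dimou, A. McAvoy, Expectation-enforcing strategies for repeated games. arXiv:2511.19828 (2025).
4. K. Nakamura, M. Ueda, On the existence of fair zero-determinant strategies in the periodic prisoner's dilemma game. arXiv:2603.19641 (2026).
5. M. Ueda, Feedback autocratic strategies in stochastic games. arXiv:2610.36683 (2026).
6. J. Li *et al.*, Evolution of cooperation through cumulative reciprocity. *Nat. Comput. Sci.* **2**, 677–686 (2022).
7. D. Hao, Z. Rong, T. Zhou, Extortion under uncertainty: Zero-determinant strategies in noisy games. *Phys. Rev. E* **91**, 052803 (2015).
8. A. Mamiya, G. Ichinose, Zero-determinant strategies under observation errors in repeated games. *Phys. Rev. E* **102**, 032115 (2020).
9. R. J. Aumann, M. Maschler, *Repeated Games with Incomplete Information* (MIT Press, 1995).
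10. J.-F. Mertens, S. Zamir, The normal distribution and repeated games. *Int. J. Game Theory* **5**, 187–197 (1976).
11. B. De Meyer, Repeated games, duality and the central limit theorem. *Math. Oper. Res.* **21**, 237–251 (1996).
12. F. Sandomirskiy, On repeated zero-sum games with incomplete information and asymptotically bounded values. arXiv:1509.01727 (2015).
13. J. Hörner, S. Takahashi, How fast do equilibrium payoff sets converge in repeated games? *J. Econ. Theory* **165**, 332–359 (2016).
14. P. M. DeMarzo, Y. Sannikov, Optimal security design and dynamic capital structure in a continuous-time agency model. *J. Finance* **61**, 2681–2724 (2006).
15. F. T. Leighton, R. L. Rivest, Estimating a probability using finite memory. *IEEE Trans. Inf. Theory* **32**, 733–742 (1986).
16. D. R. Cox, Note on grouping. *J. Am. Stat. Assoc.* **52**, 543–547 (1957).
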